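# The Price of Robust Nonlinear Discriminant Analysis for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Magnani and Boyd showed that, under convex uncertainty in the class means and covariances, one linear discriminant attains the Fisher ratio of the least favorable pair of classes. We determine how much of this principle survives when differences between the covariances are also used. The classes are Gaussian, and the parameters of each range over a convex compact set. Suppose every pair has separation at least $\delta\le1/2$, so that a known pair can be told apart with error $\alpha\le1/8$ from $O(N_0)$ observations, where $N_0=\log(1/\alpha)/\delta$. We prove that robust classification takes $\Theta(N_0+\sqrt{LN_0})$ observations in the worst case, where $L$ bounds the range of $\log\det\Sigma$ on the convex hull of the covariances. In $\mathbb R^n$, for covariances with $\Sigma\succeq I$ and trace at most $3n$, the worst case is $\Theta(N_0+\sqrt{nN_0})$. Finally, for zero-mean classes, the robust Fisher ratio of every kernel discriminant can be smaller, by a factor of order $n$, than the least favorable ratio of the quadratic kernel. This factor is sharp.

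## 1 Introduction

Consider two classes $\mathbf X\sim\mathcal N(\mu_x,\Sigma_x)$ and $\mathbf Y\sim\mathcal N(\mu_y,\Sigma_y)$ in $\mathbb R^n$, and write
$$a=\mu_x-\mu_y,\qquad B=\Sigma_x+\Sigma_y,\qquad \Delta=\Sigma_x-\Sigma_y.$$
The best linear discriminant has Fisher ratio $a^TB^{-1}a$. A nonlinear discriminant can also use $\Delta$, so we define the *separation* of the pair as
$$d=a^TB^{-1}a+\mathbf{Tr}(B^{-1}\Delta B^{-1}\Delta).$$

The separation measures how hard it is to tell a known pair apart. Let $\rho=\int\sqrt{pp'}$ denote the affinity of two densities, and let $\lambda_i$ be the eigenvalues of $B^{-1}\Delta$. For our two Gaussians,
$$-\log\rho=\tfrac14a^TB^{-1}a-\tfrac14\sum_i\log(1-\lambda_i^2).\tag{1}$$
This is at least $d/4$, and it is at most $d/2$ when $d\le1/2$. The likelihood ratio test on $N$ observations has both errors at most $\rho^N$. Conversely, if some test between two laws has both errors at most $\alpha\le1/8$, then by Cauchy–Schwarz their affinity is at most
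$$2\sqrt\alpha\le\alpha^{1/6}.\tag{2}$$
A known pair with $d=\delta\le1/2$ therefore takes between $N_0/3$ and $\lceil4N_0\rceil$ observations, where
$$N_0=\log(1/\alpha)/\delta.$$

Now suppose we know only that $(\mu_x,\Sigma_x)\in\mathcal U_x$ and $(\mu_y,\Sigma_y)\in\mathcal U_y$, where both sets are nonempty convex compact subsets of $\mathbb R^n\times\mathbb S^n_{++}$. A *classifier*, possibly randomized, receives $N$ independent observations from one unknown member of $\mathcal U_x\cup\mathcal U_y$ and names its class. Its *worst-case error* is its largest error probability over these members.

Let $\mathcal S$ be the convex hull of all covariances in the two sets. We call $(\mathcal U_x,\mathcal U_y)$ a *$(\delta,L)$-model* if every pair in $\mathcal U_x\times\mathcal U_y$ has $d\ge\delta>0$, and
$$\max_{\Sigma\in\mathcal S}\log\det\Sigma-\min_{\Sigma\in\mathcal S}\log\det\Sigma\le L.$$
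Both conditions are affine invariant. If all covariances satisfy $\Sigma\succeq I$ and $\mathbf{Tr}\,\Sigma\le\kappa n$, we can take $L=n\log\kappa$.

When $a^TB^{-1}a\ge\delta$ for every pair, the minimax theorem of Kim, Magnani and Boyd [8] gives one linear discriminant whose Fisher ratio is at least $\delta$ on all pairs. Averaging it gives a classifier that uses $O(N_0)$ observations. We ask what happens when only $d\ge\delta$ is assumed.

Our main result is that, for $\delta\le1/2$ and $\alpha\le1/8$, the number of observations needed for worst-case error $\alpha$ in the hardest $(\delta,L)$-model is
$$\Theta\big(N_0+\sqrt{LN_0}\big),\tag{3}$$
with absolute constants. Thus the hardest pair is a reliable guide for all such models exactly when $L=O(N_0)$. We prove the upper bound in §2, by a classifier that solves a sequence of convex-concave problems. In §3 we give a matching example. It has zero means, a noise floor and bounded average power. In §4 we find the sharp order of the minimax gap in kernel Fisher discriminant analysis for zero-mean classes.

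Earlier work has identified several settings in which one pair governs the robust problem. These include matched filtering and Fisher's criterion [13, 8, 7], Gaussian spectra under a dominance condition [15], and convex hypotheses in the Gaussian location, Poisson and discrete models [4]. Polyanskiy and Wu [10] prove related results for estimation. Closest to our setting, Juditsky and Nemirovski [5] construct quadratic detectors for Gaussians with uncertain means and covariances. They certify the risk of these detectors but do not claim near-optimality in general. Gaps between pairwise and composite testing are familiar for nonconvex hypotheses [2]. We know of no earlier determination of the gap for convex sets of Gaussian parameters.

Our example is a compact version of Stein's problem of two normal vectors with proportional unknown covariances [9, Chapters 6 and 8]. With unrestricted covariances, the Hunt–Stein theorem for the triangular group already implies that extra dimensions do not help a single observation. Our contribution on this side is a bound for all sample sizes and error levels with $L\le n$. The upper bound borrows the log-determinant potential from online matrix learning [3], repeated preconditioning from [6], and a counting argument for reusing a holdout sample from [1].

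## 2 Robust classification with convex uncertainty models

Fix a $(\delta,L)$-model. We first construct a discriminant from a guess $P$ of the unknown inverse covariance. The construction may enlarge $P$ to $P+Q$, and is charged for doing so through the log-determinant.

**Lemma 1.** *Let $P\succ0$ and $r\ge1$. There are $w\in\mathbb R^n$, $R\in\mathbb R^{n\times n}$, $Q\succeq0$ and $c\in\mathbb R$ such that, with*
$$K=R(P+Q),\qquad \ell=\log\det(P+Q)-\log\det P,$$
*we have*
$$\pm\big(w^T\mu+\mathbf{Tr}\,K\Sigma-c\big)>w^T\Sigma w+\mathbf{Tr}\big(R^T\Sigma R(P+Q)\big)+\frac{\delta}{5r}\Big(\mathbf{Tr}\,Q\Sigma+\frac{r-\ell}{16}\Big).\tag{4}$$
*The sign is $+$ for all $(\mu,\Sigma)\in\mathcal U_x$ and $-$ for all $(\mu,\Sigma)\in\mathcal U_y$.*

*Proof.* Put $W=P+Q$ and
$$G=w^Ta-w^TBw+\mathbf{Tr}\,K\Delta-\mathbf{Tr}(BKW^{-1}K^T)-\frac{\delta}{5r}\Big(\mathbf{Tr}\,QB-\frac\ell8\Big).$$
This is affine in the pair of class parameters. It is concave in $(w,K,Q)$, because the matrix fractional function is convex and $\log\det$ is concave.

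For a fixed pair, take a spectral decomposition $P^{1/2}BP^{1/2}=\sum_ib_ie_ie_i^T$, and choose
$$Q=P^{1/2}\Big(\sum_iq_ie_ie_i^T\Big)P^{1/2},\qquad q_i=\Big(\frac1{8b_i}-1\Big)_+.$$
Then $W\succeq B^{-1}/8$, and
$$\mathbf{Tr}\,QB=\frac18\sum_i\frac{q_i}{1+q_i}\le\frac18\sum_i\log(1+q_i)=\frac\ell8.$$
With $w=B^{-1}a/2$ and $K=B^{-1}\Delta W/2$ we obtain
$$G\ge\tfrac14a^TB^{-1}a+\tfrac14\mathbf{Tr}(W\Delta B^{-1}\Delta)\ge\delta/32.$$
Since $\mathcal U_x\times\mathcal U_y$ is convex and compact, the convex-concave minimax theorem [12] gives a single $(w,K,Q)$ with $G>\delta/40$ for all pairs.

Set $R=KW^{-1}$, and let $\Psi(\Sigma)$ be the right side of (4). The inequality $G>\delta/40$ says that
$$w^T\mu_x+\mathbf{Tr}\,K\Sigma_x-\Psi(\Sigma_x)>w^T\mu_y+\mathbf{Tr}\,K\Sigma_y+\Psi(\Sigma_y).$$
Choose $c$ strictly between the maximum of the right side and the minimum of the left side. $\square$

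Because (4) is strict on compact sets, the same $(w,R,Q,c)$ works in a neighborhood of $P$. We fix a choice that takes countably many values and is measurable in $P$.

From two observations $Z,Z'\sim\mathcal N(\mu,\Sigma)$, form the independent vectors $\bar z=(Z+Z')/2$ and $z=(Z-Z')/\sqrt2$. We call $z\sim\mathcal N(0,\Sigma)$ a *centered sample*. The discriminant associated with $P$ is
$$\psi=w^T\bar z+z^TKz-c.$$
By (4), the sign of $\mathbf E\psi$ always identifies the class. The next lemma gives two conditions under which the variance is also controlled.

**Lemma 2.** *For $(\mu,\Sigma)\in\mathcal U_x\cup\mathcal U_y$, put $\tau=\mathbf{Tr}\,Q\Sigma$ and $A=R^T\Sigma R$. Suppose that*

*(i) $\ell\le r/2$ or $\tau\ge\ell/8$, and*

*(ii) $\mathbf{Tr}(AP\Sigma P)\le r\,\mathbf{Tr}\,AP$.*

*Then $(\mathbf E\psi)^2\ge\dfrac{\delta}{80r}\mathbf{Var}\,\psi$.*

*Proof.* Let $p=w^T\Sigma w+\mathbf{Tr}\,AP+\mathbf{Tr}\,AQ$. By (i), $\tau+(r-\ell)/16\ge(\tau+r)/32$. Hence (4) gives
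$$(\mathbf E\psi)^2\ge\Big(p+\frac{\delta(\tau+r)}{160r}\Big)^2\ge\frac{\delta(\tau+r)p}{40r}.$$
By (ii) and $Q\Sigma Q\preceq\tau Q$,
$$\|\Sigma^{1/2}K\Sigma^{1/2}\|_F\le\sqrt{\mathbf{Tr}(AP\Sigma P)}+\sqrt{\mathbf{Tr}(AQ\Sigma Q)}\le\sqrt{r\,\mathbf{Tr}\,AP}+\sqrt{\tau\,\mathbf{Tr}\,AQ}.$$
Cauchy–Schwarz now gives
$$\mathbf{Var}\,\psi\le\tfrac12w^T\Sigma w+2\|\Sigma^{1/2}K\Sigma^{1/2}\|_F^2\le2(\tau+r)p.\qquad\square$$

If (i) fails, adding $Q$ improves the guess $P$. If (ii) fails, one sample has a constant chance of exposing a direction in which $P$ is much too large. Either correction lowers a potential by an amount of order $r$, and the potential is initially at most $L$. This leads to the upper bound.

**Theorem 1.** *There is an absolute constant $c_1$ such that, for $\delta\le1/2$ and $0<\alpha\le1/8$, every $(\delta,L)$-model has a classifier with worst-case error at most $\alpha$ that uses at most $c_1(N_0+\sqrt{LN_0})$ observations.*

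*Proof.* Set
$$\beta=\log(6/\alpha),\quad r=1000+\sqrt{L\delta/\beta},\quad T=\lceil1280L/r+320\beta\rceil,\quad h=\lceil11(T+\beta)\rceil.$$

*The classifier.* Let $\hat\Sigma$ be the average of $zz^T$ over $h$ centered samples, and draw $T$ further centered samples $z_1,\dots,z_T$. Let $S$ maximize $\log\det$ on $\mathcal S$, and put $P_1=S^{-1}$.

In round $t=1,\dots,T$, apply Lemma 1 to $P_t$ to obtain $R_t$, $Q_t$, $\ell_t$ and $\psi_t$. Put $u_t=R_t^Tz_t$. Let $\omega_t=1$ if $\mathbf{Tr}\,Q_t\hat\Sigma\le\ell_t/4$, and $\omega_t=0$ otherwise. Update
$$P_{t+1}=P_t+\omega_tQ_t-\frac{P_tu_tu_t^TP_t}{2u_t^TP_tu_t},\tag{5}$$
omitting the last term if $u_t=0$. Note that $P_{t+1}\succeq P_t/2\succ0$.

Finally, take the majority of $\lceil8\beta\rceil$ votes. Each vote picks $t$ independently and uniformly, and reports the sign of the average of $\psi_t$ over $\lceil640r/\delta\rceil$ fresh pairs of observations. The total number of observations is
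$$O(L/r+\beta r/\delta)=O(N_0+\sqrt{LN_0}).$$

*Reuse of $\hat\Sigma$.* Fix the true $(\mu,\Sigma)$. For a fixed nonzero $Q\succeq0$, the ratio $\mathbf{Tr}\,Q\hat\Sigma/\mathbf{Tr}\,Q\Sigma$ is a convex combination of $\chi_h^2/h$ variables. By Jensen's inequality, its moment generating function is at most that of $\chi^2_h/h$. Chernoff's bound shows that the ratio leaves $[1/2,2]$ with probability at most $2e^{-h/11}$.

Given $z_1,\dots,z_T$, the matrix $Q_t$ is determined by the bits $\omega_1,\dots,\omega_{t-1}$. So fewer than $2^T$ matrices can occur, and their list does not depend on $\hat\Sigma$. Except with probability $2^{T+1}e^{-h/11}\le\alpha/3$, we therefore have
$$\tau_t/2\le\mathbf{Tr}\,Q_t\hat\Sigma\le2\tau_t\quad\text{for all }t,\tag{6}$$
where $\tau_t=\mathbf{Tr}\,Q_t\Sigma$.

*The potential.* Define
$$\Phi(P)=\mathbf{Tr}\,P\Sigma-\log\det(P\Sigma)-n\ge0.$$
The optimality condition for $S$ gives $\mathbf{Tr}\,S^{-1}\Sigma\le n$, so
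$$\Phi(P_1)\le L.\tag{7}$$
By the matrix determinant lemma, $\det P_{t+1}\ge\frac12\det(P_t+\omega_tQ_t)$. Hence
$$\Phi(P_{t+1})-\Phi(P_t)\le\log2-\omega_t(\ell_t-\tau_t)-\frac{g_t}2,\qquad g_t=\frac{u_t^TP_t\Sigma P_tu_t}{u_t^TP_tu_t},\tag{8}$$
with $g_t=0$ if $u_t=0$.

Let $n_1$ and $n_2$ count the rounds in which (i) and (ii) fail, respectively. Let $n_3$ count the rounds with $g_t\ge r/2$. Assume (6). If $\omega_t=1$, then $\ell_t-\tau_t\ge\ell_t/2\ge0$. If (i) fails, then $\omega_t=1$ and $\ell_t>r/2$. Summing (8) gives
$$(n_1+n_3)\,r/4\le L+T\log2.\tag{9}$$

*Rounds in which (ii) fails.* Condition on $\hat\Sigma,z_1,\dots,z_{t-1}$, and suppose (ii) fails in round $t$. The vector $u_t$ has law $\mathcal N(0,R_t^T\Sigma R_t)$. Put
$$\xi=u_t^TP_t\Sigma P_tu_t,\qquad \zeta=\xi-\tfrac r2u_t^TP_tu_t.$$
Then $\mathbf E\zeta\ge\mathbf E\xi/2>0$. Also $\mathbf E\zeta_+^2\le\mathbf E\xi^2\le3(\mathbf E\xi)^2$, since $\xi$ is a nonnegative quadratic form in a centered Gaussian vector. By Cauchy–Schwarz, $\zeta>0$ with probability at least $1/12$, and in that case $g_t\ge r/2$.

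Since $e^{1/20}\big(1-(1-e^{-1})/12\big)\le1$, conditioning round by round gives $\mathbf E\exp(n_2/20-n_3)\le1$. Thus $n_2\le20(n_3+\beta)$ except with probability $\alpha/6$. Together with (9), this shows that with probability at least $1-\alpha/2$,
$$n_1+n_2\le\frac{80L}r+20\beta+\frac{80\log2}{r}\,T\le\frac T8.$$

*The votes.* Condition on any outcome of the rounds for which this bound holds. A vote picks a round violating (i) or (ii) with probability at most $1/8$. For any other round, Lemma 2 and Chebyshev's inequality bound its error probability by $1/8$. The votes are independent, so Hoeffding's inequality bounds the error of the majority by $e^{-\beta}=\alpha/6$. The total error is less than $\alpha$. $\square$

## 3 A hardest uncertainty model

We now describe a model that attains the bound. An observation consists of two independent channels whose covariances are proportional to the same unknown matrix. The class determines which channel is stronger. Let $n=2m$ and $0<\epsilon\le1/10$, and set
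$$
\begin{aligned}
\mathcal T&=\{U\in\mathbb S^m\mid U\succeq I,\ \mathbf{Tr}\,U\le2m\},\\
\mathcal U_x&=\{(0,\mathbf{diag}(e^{\epsilon}U,e^{-\epsilon}U))\mid U\in\mathcal T\},\\
\mathcal U_y&=\{(0,\mathbf{diag}(e^{-\epsilon}U,e^{\epsilon}U))\mid U\in\mathcal T\}.
\end{aligned}\tag{10}
$$
This is a $(\delta,L)$-model with
$$\delta=m\tanh^2\epsilon,\qquad L=n.\tag{11}$$
To check the separation, let the two classes use $U$ and $U'$, and let $e^{2t_i}$ be the eigenvalues of $U'^{-1}U$. The eigenvalues of $B^{-1}\Delta$ are $\tanh(t_i\pm\epsilon)$. For each $i$, one of the two has modulus at least $\tanh\epsilon$. To check $L$, note that $\log\det\Sigma\ge0$ on $\mathcal S$ by concavity. Also $\mathbf{Tr}\,\Sigma\le2n\cosh\epsilon\le en$, so $\log\det\Sigma\le n$.

Although $\delta$ grows linearly with $m$, a random subspace of large variance keeps a classifier from benefiting from the extra dimensions.

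**Lemma 3.** *For every $N\ge1$ there is a diagonal $U_0\in\mathcal T$ with $\mathbf{Tr}\,U_0<2m$ and the following property. Draw a uniformly random orthogonal matrix $O$, and put $U=OU_0O^T$. Let $F_+$ and $F_-$ be the resulting laws of $N$ observations from the two classes of (10). Then*
$$\rho(F_+,F_-)\ge(1-27N\epsilon^2)_+^N.$$

*Proof.* Put $q=2N$, $k=8N$, $\chi=\cosh\epsilon$ and $\sigma=\sinh\epsilon$. If $k>m$, take $U_0=I$. By (1), the affinity is
$$\chi^{-mN}\ge e^{-mN\epsilon^2/2},\tag{12}$$
which is at least $e^{-4N^2\epsilon^2}$. This proves the lemma in that case.

Otherwise, put $s=m/k$ and $U_0=\mathbf{diag}(sI_k,I_{m-k})$, which has trace $2m-k$. Arrange the data in an $m\times q$ matrix $\Gamma$, with the first channel in the first $N$ columns. Both laws of $\Gamma$ are invariant under left multiplication by orthogonal matrices. So they have the same conditional law given $M=\Gamma^T\Gamma/s$, and it suffices to compare the laws of $M$. These are the laws of
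$$D_\pm^{1/2}(V+C)D_\pm^{1/2},\qquad D_\pm=\mathbf{diag}(e^{\pm\epsilon}I_N,e^{\mp\epsilon}I_N),$$
where $V$ and $sC$ are independent standard $q\times q$ Wishart matrices with $k$ and $m-k$ degrees of freedom. By concavity of the affinity, $\rho(F_+,F_-)\ge\mathbf E\rho_C$, where $\rho_C$ is the affinity given $C$.

Write $C_\pm=D_\pm^{1/2}CD_\pm^{1/2}=\bar C\pm\sigma J$. Here $J=\mathbf{diag}(C_{11},-C_{22})$ is formed from the diagonal blocks of $C$, and $\mathbf{Tr}\,\bar C=\chi\,\mathbf{Tr}\,C$. Put $b=(k-q-1)/2$. Since $\det D_\pm=1$, the conditional densities of $M$ are
$$c_0\det(M-C_\pm)^b\exp\big(-\tfrac12\mathbf{Tr}\,D_\pm^{-1}M+\tfrac12\mathbf{Tr}\,C\big),\qquad M\succ C_\pm,$$
where $c_0$ is the normalizing constant of the density of $V$. Integrate their geometric mean, using $D_+^{-1}+D_-^{-1}=2\chi I$ and the substitution $M=\bar C+V/\chi$. This gives
$$\rho_C=\chi^{-kq/2}\,e^{-\sigma^2\mathbf{Tr}\,C/2}\;\mathbf E_V\prod_i(1-\chi^2\sigma^2\nu_i^2)_+^{b/2},$$
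where $\nu_i$ are the eigenvalues of $V^{-1}J$.

We have $\chi^2\le e^{\sigma^2}$ and $b/2\ge N$. For $t\ge0$,
$$e^{-t}\ge(1-t/N)_+^N,\qquad(1-t)_+^{b/2}\ge\big(1-bt/(2N)\big)_+^N.$$
We combine these with $\prod_i(1-t_i)_+\ge(1-\sum_it_i)_+$ and then apply Jensen's inequality. The result is
$$\mathbf E\rho_C\ge(1-\mathbf E\,\Xi/N)_+^N,\qquad \Xi=\sigma^2\Big(\frac{kq}4+\frac{\mathbf{Tr}\,C}2+\frac{b\chi^2}2\sum_i\nu_i^2\Big).$$

It remains to bound $\mathbf E\,\Xi$. The Wishart moment formulas give $\mathbf E\,\mathbf{Tr}\,C\le qk$ and
$$\mathbf E\,\mathbf{Tr}\,C^2=s^{-2}q(m-k)(m-k+q+1)\le qk^2.$$
Since $k>q+3$, the inverse moment formula [11] gives
$$\mathbf EV^{-2}=\frac{k-1}{(k-q)(k-q-1)(k-q-3)}\,I.$$
Now $\sum_i\nu_i^2\le\mathbf{Tr}(V^{-2}J^2)$ and $\mathbf{Tr}\,J^2\le\mathbf{Tr}\,C^2$. Using independence, $k=4q$ and $q\ge2$, we get
$$\frac b2\,\mathbf E\sum_i\nu_i^2\le\frac{4q-1}{36(q-1)}\,k^2\le\frac{k^2}5.$$
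Therefore $\mathbf E\,\Xi\le\sigma^2k^2(3/16+\chi^2/5)\le27N^2\epsilon^2$. $\square$

**Theorem 2.** *(a) In the model (10), every classifier using $N$ observations has worst-case error at least $1/2-4N\epsilon$.*

*(b) There is an absolute constant $c_2>0$ with the following property. For every $0<\delta\le1/2$ and $L\ge0$, there is a $(\delta,L)$-model in which, for every $0<\alpha\le1/8$, worst-case error $\alpha$ requires at least $c_2(N_0+\sqrt{LN_0})$ observations.*

*Proof.* The worst-case error bounds the errors under both $F_+$ and $F_-$. By Lemma 3, their total variation distance is at most $\sqrt{2(1-\rho)}\le\sqrt{54}\,N\epsilon$. This proves (a).

For (b), first suppose $L<200$. A known pair with equal covariances and separation $\delta$ requires $N_0/3$ observations. This suffices, because $\sqrt{LN_0}\le15N_0$.

If $L\ge200$, use (10) with $m=\lfloor L/2\rfloor$ and $m\tanh^2\epsilon=\delta$. Then $\epsilon\le1/10$ and $m\epsilon^2\le2\delta\le1$. Suppose $N$ observations give worst-case error $\alpha$. Applying (2) and (12) to the pair with $U=I$ gives
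$$N\ge\frac{\log(1/\alpha)}{3m\epsilon^2}\ge\frac{N_0}6\ge\frac{\log(1/\alpha)}3.$$
If $N\epsilon^2>1/54$, it follows that $N^2\epsilon^2\ge\log(1/\alpha)/162$. If $N\epsilon^2\le1/54$, Lemma 3 and (2) give $e^{-54N^2\epsilon^2}\le\alpha^{1/6}$. In both cases,
$$N^2\ge\frac{\log(1/\alpha)}{324\,\epsilon^2}\ge\frac{mN_0}{648}.$$
Together with $N\ge N_0/6$, this proves (b). $\square$

Theorems 1 and 2 establish (3). Part (a) shows how severe the gap can be. Fix $\epsilon=1/400$ and let $n$ grow. Every known pair can be told apart from one observation with error $e^{-\Omega(n)}$, yet every classifier of one observation has worst-case error at least $0.49$.

We also obtain a sharp result in terms of the dimension. Consider models in $\mathbb R^n$ with separation at least $\delta\le1/2$ whose covariances satisfy $\Sigma\succeq I$ and $\mathbf{Tr}\,\Sigma\le3n$. For $\alpha\le1/8$, the worst-case number of observations is
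$$\Theta\big(N_0+\sqrt{nN_0}\big).$$
The upper bound is Theorem 1 with $L=n\log3$. For the lower bound, use the proof of Theorem 2(b) with $L=n$. Multiply the covariances in (10) by $e^\epsilon$, and append an independent standard normal coordinate if $n$ is odd. We do not know whether the same upper bound holds with no restriction on the covariances.

## 4 Robust kernel Fisher discriminants

A kernel discriminant is a function $\phi:\mathbb R^n\to\mathbb R$ of one observation, with Fisher ratio
$$f(\phi)=\frac{(\mathbf E\phi(\mathbf X)-\mathbf E\phi(\mathbf Y))^2}{\mathbf{Var}\,\phi(\mathbf X)+\mathbf{Var}\,\phi(\mathbf Y)}.$$
To cover all kernels at once, we allow every measurable $\phi$ with finite positive variance under all laws in the model. The kernel method of [8] assumes an uncertainty set that is convex in the feature-space moments. Here convexity is assumed in the original parameters, and all means are zero.

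For a known pair, the quadratic kernel already achieves a ratio of order $d$. Choose coordinates with $B=I$ and $\Delta=\mathbf{diag}(\lambda_i)$. For $\phi(z)=z^THz$ with $H$ symmetric,
$$f(\phi)=\frac{(\sum_iH_{ii}\lambda_i)^2}{\sum_{i,j}H_{ij}^2(1+\lambda_i\lambda_j)}.$$
The maximum over $H$ is $\sum_i\lambda_i^2/(1+\lambda_i^2)$, which lies between $d/2$ and $d$. A minimax equality would therefore give one quadratic form with ratio at least $\delta/2$ on all pairs. The next theorem gives the guarantee that actually holds.

**Theorem 3.** *(a) In every zero-mean $(\delta,L)$-model in $\mathbb R^n$, some quadratic form has, on all pairs, Fisher ratio at least*
$$\max\Big\{\frac{\delta}{2n},\ \frac{\delta}{240(1+L)}\Big\}.$$

*(b) In the model (10), with $\delta$ and $L=n$ as in (11), every discriminant has worst-case Fisher ratio at most $480\,\delta/n$.*

*Proof.* (a) Put $\theta=\sqrt{\delta/n}$. Each pair has a unit vector $u$ with $|u^T\Delta u|\ge\theta\,u^TBu$. Apply the bilinear minimax theorem over $Q_1,Q_2\succeq0$ with $\mathbf{Tr}(Q_1+Q_2)=1$. It gives one choice such that
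$$\mathbf{Tr}\,(Q_1-Q_2)\Delta\ge\theta\,\mathbf{Tr}\,(Q_1+Q_2)B>0$$
for all pairs. The two variances of $z^T(Q_1-Q_2)z$ sum to at most $2(\mathbf{Tr}\,(Q_1+Q_2)B)^2$. This proves the first bound.

For the second, apply Lemma 1 with $P=P_1$ and $r=3(1+L)$. For every $\Sigma\in\mathcal S$, (7) gives
$$0\le\Phi(P+Q)\le L+\tau-\ell.$$
If $\tau<\ell/8$, then $\ell\le8L/7\le r/2$, so (i) holds. Each eigenvalue $t$ of $P\Sigma$ satisfies $t/2-1\le t-1-\log t\le L$. Hence $P\Sigma P\preceq rP$, and (ii) holds.

Since the means are zero, a centered sample has the law of one observation. Moreover, $z^TKz-c$ has the same mean as $\psi$ and no larger variance. Its means under the two classes have opposite signs, so Lemma 2 shows that $z^TKz$ has Fisher ratio at least $\delta/(80r)$.

(b) Suppose $\phi$ has ratio at least $f_0>0$ on all pairs. Take $U_0$ from Lemma 3 with $N=1$. Let $g(\cdot)$ and $v(\cdot)$ denote the difference of the means and the sum of the variances when both classes use $U_0$. For orthogonal $O$, put $\phi_O(z_1,z_2)=\phi(Oz_1,Oz_2)$. Since $OU_0O^T\in\mathcal T$,
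$$|g(\phi_O)|\ge\sqrt{f_0\,v(\phi_O)}>0.$$

For $U$ in the orbit of $U_0$, we have $(1+\eta)U\in\mathcal T$ for small $\eta>0$. The densities for matrices near $U$ are bounded by a constant times the density for $(1+\eta)U$. By dominated convergence, the first two moments of $\phi$ are continuous on the orbit. The orbit is compact and connected. So these moments are bounded, and $g(\phi_O)$ has a constant sign, which we take to be positive.

Let $\bar\phi$ be the average of $\phi_O$ over $O$. Since $g$ is linear and $\sqrt v$ is a seminorm,
$$g(\bar\phi)>0,\qquad g(\bar\phi)^2\ge f_0\,v(\bar\phi).$$
The function $\bar\phi$ is rotation invariant, so $g=g(\bar\phi)$ and $v=v(\bar\phi)$ can also be computed under $F_+$ and $F_-$. Let $p_\pm$ be their densities, and let $c$ be the midpoint of the two means. By Cauchy–Schwarz and Lemma 3,
$$g^2\le\int(\sqrt{p_+}-\sqrt{p_-})^2\int(\bar\phi-c)^2(\sqrt{p_+}+\sqrt{p_-})^2\le54\epsilon^2(2v+g^2).$$
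Since $\epsilon\le1/10$, it follows that $v>0$ and
$$f_0\le\frac{108\epsilon^2}{1-54\epsilon^2}\le240\tanh^2\epsilon=\frac{480\,\delta}n.\qquad\square$$
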